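# NEWTON'S METHOD WITH A SINGULAR VALUE GAP IN PLACE OF CONSTANT RANK: SHARP RESIDUAL THRESHOLD AND ORDER-OPTIMAL RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton's method with the Moore-Penrose inverse of the rank-$r$ truncation of the derivative, near a stationary point $\xi$ which may be non-isolated and have nonzero residual. Constant rank is replaced by a gap $\delta=\sigma_r-\sigma_{r+1}>0$ between two singular values of $f'(\xi)$. If $a=L\|f(\xi)\|/(\sigma_r\delta)<1$ and $f'$ is $L$-Lipschitz within distance $(1-a)\delta/(8L)$ of $\xi$, the method converges to a stationary point from the ball of radius $(1-a)^{3/2}\delta/(12L)$. Neither the threshold $1$ nor the exponent $3/2$ can be improved. For constant rank derivatives, a center Lipschitz condition at $\xi$ alone suffices, the limit is a least squares solution, and the radius is at least $(1-a)\delta/(13L)$. No condition number, second derivative or manifold hypothesis is needed.

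*Mathematics subject classification:* 49M15, 65F20, 65H10.

*Key words:* Newton's method, Truncated singular value decomposition, Constant rank, Convergence radius, Lipschitz condition with $L$ average.

## 1. Introduction

Let $\mathbb X$ and $\mathbb Y$ be real Euclidean spaces of dimensions $m$ and $n$, let $U\subseteq\mathbb X$ be open, and let $f:U\to\mathbb Y$ be continuously differentiable. When $f'$ is not invertible, the system $f(x)=0$ can be treated by Ben-Israel's form [3] of Newton's method,

$$x_{k+1}=x_k-f'(x_k)^\dagger f(x_k),\qquad k=0,1,\dots.\tag{1.1}$$

Its fixed points are the least squares solutions, that is, the critical points of $\|f\|^2$.

For invertible derivatives, the optimal convergence radius is due to Traub and Woźniakowski [13] and to Wang, whose Lipschitz conditions with $L$ average [14, 15] cover both the Kantorovich and the Smale settings. For injective derivatives, the residual is measured by $a=L\|f'(\xi)^\dagger\|^2\|f(\xi)\|$, where $L$ is a Lipschitz constant of $f'$. Local convergence for $a<1$ is classical for smooth $f$ [6], and Ferreira, Gonçalves and Oliveira [9] give an explicit ball when $\sqrt2\,a<1$.

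Dedieu and Kim [5] treated analytic systems whose derivatives have constant rank, and Xu and Li [17, Theorem 3.1] extended their local results to Wang's conditions. The latter theorem assumes that $m\le n$, that $f$ is twice differentiable, that the solutions form a manifold, and that a radius Lipschitz condition holds at every nearby solution. Its radius shrinks with the condition number of $f'(\xi)$. For constant $L$ it requires $a<1/c_r$, where $c_r\in\{1,\sqrt2,(1+\sqrt5)/2\}$, and even $a<1/(2c_r+1)$ when $\|f''(\xi)\|=L$. The later semilocal theorems in [10, 11, 18] retain a hypothesis on the rank. Modified methods for rank-deficient problems are analyzed in [2, 8, 12].

Deficient constant rank can be destroyed by arbitrarily small perturbations. One then discards the small singular values and uses

$$x_{k+1}=x_k-f'(x_k)_r^\dagger f(x_k),\qquad k=0,1,\dots,\tag{1.2}$$

where $A_r$ is the rank-$r$ truncation of $A$. This is (1.1) when $f'$ has rank $r$. The closest work on (1.2) is that of Zeng [19], who proved quadratic convergence near semiregular zeros and linear convergence for small perturbations of such systems. To our knowledge, neither the admissible size of the residual nor the size of the convergence ball has been determined for (1.2).

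This paper answers both questions, the second up to absolute constants. Let $\xi$ be a fixed point of (1.2). Let $\sigma$ be the $r$-th singular value of $f'(\xi)$, let $\delta>0$ be its distance to the next one, and put

$$a=\frac{L\|f(\xi)\|}{\sigma\delta}.$$

Assume that $a<1$ and that the hypotheses below hold on the ball of radius $(1-a)\delta/(8L)$ about $\xi$.

- If $f'$ is $L$-Lipschitz, then (1.2) converges to a fixed point from the ball of radius $(1-a)^{3/2}\delta/(12L)$, with no assumption on the rank (Theorem 3.1).
- If $\operatorname{rank}f'\le r$, a center Lipschitz condition at $\xi$ is enough, and (1.1) converges to a least squares solution from the ball of radius $(1-a)\delta/(13L)$ (Theorem 3.2).

The threshold $1$ cannot be raised for any $\sigma\ge\delta>0$. The exponents $3/2$ and $1$ are optimal under the respective hypotheses, and in the first case we determine the best radius up to absolute constants for all $a\in[0,1)$ (Theorem 5.1).

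Section 2 contains the notation and a perturbation lemma. The convergence theorems are proved in Section 3. Section 4 derives Kantorovich type and Smale type results, and Section 5 gives the examples that establish sharpness.

## 2. Notions and Preliminary Results

Fix $1\le r\le\min\{m,n\}$. The singular values of $A:\mathbb X\to\mathbb Y$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, continued by zeros. We shall often use Weyl's inequality $|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|$.

We say that $A$ *has a gap* if $\sigma_r(A)>\sigma_{r+1}(A)$. The sum $A_r$ of the first $r$ terms of its singular value decomposition is then unique, and $A_r^\dagger=(A_r)^\dagger$ depends continuously on $A$. The operators

$$P_A=A_r^\dagger A,\qquad \Pi_A=AA_r^\dagger$$

are orthogonal projections of rank $r$, and

$$\Pi_AA=AP_A=A_r,\qquad A_r^\dagger=P_AA_r^\dagger\Pi_A,\qquad \|A_r^\dagger\|=\frac1{\sigma_r(A)},\qquad \|A-A_r\|=\sigma_{r+1}(A).$$

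The following lemma is a form of Wedin's $\sin\theta$ theorem [16]. We include its short proof.

**Lemma 2.1.** *Let $A$ and $B$ have a gap, and let $\sigma_r(B)>\sigma_{r+1}(A)$. Then each of the norms*

$$\|P_B(I-P_A)\|,\quad \|P_A(I-P_B)\|,\quad \|\Pi_B(I-\Pi_A)\|,\quad \|\Pi_A(I-\Pi_B)\|$$

*is at most $\|B-A\|/(\sigma_r(B)-\sigma_{r+1}(A))$. In particular,*

$$\|B_r^\dagger y\|\le\frac{\|B-A\|\,\|y\|}{\sigma_r(B)\,(\sigma_r(B)-\sigma_{r+1}(A))}\qquad\text{if }\Pi_Ay=0.\tag{2.1}$$

*Proof.* Put $T=P_B(I-P_A)$ and $S=\Pi_B(I-\Pi_A)$. Then

$$B_rT=\Pi_B(B-A)(I-P_A)+S(A-A_r),$$

so $\sigma_r(B)\|T\|\le\|B-A\|+\sigma_{r+1}(A)\|S\|$. Passing to adjoints interchanges $S$ and $T$, and the bound for $\max\{\|S\|,\|T\|\}$ follows. For orthogonal projections $P,P'$ of equal rank, both $\|P(I-P')\|$ and $\|P'(I-P)\|$ equal the sine of the largest principal angle between their ranges. This gives the other two bounds. Finally, $B_r^\dagger y=B_r^\dagger Sy$ if $\Pi_Ay=0$. □

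Let $\mathbf B(\xi,R)$ denote the open ball with center $\xi$ and radius $R$, and let $\mathcal L$ be a positive nondecreasing function on $[0,\infty)$. The next notions are Wang's [14, 15].

**Definition 2.1.** *On $\mathbf B(\xi,R)\subseteq U$, the derivative $f'$ satisfies*

(i) *the center Lipschitz condition with $\mathcal L$ average at $\xi$ if $\|f'(x)-f'(\xi)\|\le\int_0^{\|x-\xi\|}\mathcal L(\mu)\,d\mu$;*

(ii) *the radius Lipschitz condition with $\mathcal L$ average at $\xi$ if $\|f'(x)-f'(\xi+\tau(x-\xi))\|\le\int_{\tau\|x-\xi\|}^{\|x-\xi\|}\mathcal L(\mu)\,d\mu$ for $0\le\tau\le1$;*

(iii) *the Lipschitz condition with $\mathcal L$ average in the inscribed sphere if $\|f'(x')-f'(x)\|\le\int_{\|x-\xi\|}^{\|x-\xi\|+\|x'-x\|}\mathcal L(\mu)\,d\mu$ whenever the upper limit is less than $R$.*

**Remark 2.1.** Condition (ii) implies (i). Since $\mathcal L$ is nondecreasing, (i) implies

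$$\|f'(x)-f'(\xi)\|\le L\|x-\xi\|,\qquad x\in\mathbf B(\xi,R),\tag{2.2}$$

with $L=R^{-1}\int_0^R\mathcal L(\mu)\,d\mu$. By subdividing segments, (iii) implies

$$\|f'(x')-f'(x)\|\le L\|x'-x\|,\qquad x,x'\in\mathbf B(\xi,R),\tag{2.3}$$

with $L=\mathcal L(R)$. We therefore work with (2.2) and (2.3), where $L>0$ may depend on $R$.

## 3. Convergence Theorems

At a point $x$ where $f'(x)$ has a gap, put

$$s(x)=-f'(x)_r^\dagger f(x),\qquad N(x)=x+s(x),$$

$$\sigma(x)=\sigma_r(f'(x)),\qquad \delta(x)=\sigma(x)-\sigma_{r+1}(f'(x)),\qquad a(x)=\frac{L\|f(x)\|}{\sigma(x)\delta(x)}.$$

Let $Z$ be the set of such points with $s(x)=0$. We call them *stationary points*.

**Remark 3.1.** Every least squares solution with a gap belongs to $Z$. Conversely, $x\in Z$ gives $\|f'(x)^*f(x)\|\le\sigma_{r+1}(f'(x))\|f(x)\|$. Thus a stationary point is a least squares solution if $f'(x)$ has rank $r$, but need not be one otherwise.

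Throughout this section $\mathbf B=\mathbf B(\xi,R)\subseteq U$, the derivative $f'(\xi)$ has a gap, and $\sigma,\delta,a$ denote the values at $\xi$. Our only numerical hypothesis is

$$\theta:=\frac{LR}{\delta}\le\frac{1-a}{8},\qquad\text{that is,}\qquad L\Big(8R+\frac{\|f(\xi)\|}{\sigma}\Big)\le\delta.\tag{3.1}$$

It forces $a<1$ and $\theta\le1/8$. Define

$$\nu=\frac{a+\theta}{(1-\theta)(1-2\theta)}.$$

Then

$$(1-2\theta)(1-\nu)=\frac{1-a-4\theta+2\theta^2}{1-\theta}\ge\frac{1-a}{2}\ge4\theta,\tag{3.2}$$

and in particular $\nu\le(1+a)/2$. Under (2.2), Weyl's inequality gives

$$\sigma(x)\ge(1-\theta)\sigma,\qquad \sigma_r(f'(x'))-\sigma_{r+1}(f'(x))\ge(1-2\theta)\delta,\qquad x,x'\in\mathbf B.\tag{3.3}$$

Hence $s$ is defined and continuous on $\mathbf B$.

We first compare consecutive steps, as is done in [3, 7, 19]. Here $\xi$ need not be stationary.

**Lemma 3.1.** *Assume (2.3) and (3.1). If $x$ and $N(x)$ lie in $\mathbf B$, then $\|s(N(x))\|\le\nu\|s(x)\|$. Moreover, $a(x)\le\nu$ for $x\in Z\cap\mathbf B$.*

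*Proof.* Write $J=f'(x)$, $s=s(x)$ and $e=f(x)+Js=(I-\Pi_J)f(x)$. We have $f(x)=f(\xi)+J(x-\xi)-w$ with $\|w\|\le LR^2/2$, and

$$\|(I-\Pi_J)J\|=\sigma_{r+1}(J)\le\sigma-\delta+LR.$$

Therefore

$$L\|e\|\le\delta\Big(a\sigma+\theta(\sigma-\delta)+\tfrac32\theta^2\delta\Big).\tag{3.4}$$

Next, $f(N(x))=e+w'$ with $\|w'\|\le L\|s\|^2/2\le\theta\delta\|s\|$, because $\|s\|<2R$. Since $\Pi_Je=0$, (2.1), (3.3) and (3.4) yield

$$\|s(N(x))\|\le\frac{1}{(1-\theta)\sigma}\Big(\frac{L\|e\|}{(1-2\theta)\delta}+\theta\delta\Big)\|s\|\le\frac{(a+\theta)\sigma-\frac12\theta^2\delta}{(1-\theta)(1-2\theta)\sigma}\|s\|\le\nu\|s\|.$$

If $x\in Z$, then $e=f(x)$, and (3.3) and (3.4) give $a(x)\le\nu$. □

The next lemma uses the splitting of the error from [5, 17], but keeps its two orthogonal parts separate.

**Lemma 3.2.** *Assume (2.3). Let $\zeta\in Z\cap\mathbf B$, $x\in\mathbf B$, $J=f'(x)$ and $t=\|x-\zeta\|$, with $2Lt<\delta(\zeta)$. Then*

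$$N(x)-\zeta=(I-P_J)(x-\zeta)+v,\qquad v\in\operatorname{im}P_J,\tag{3.5}$$

$$\|v\|\le\frac{Lt}{\sigma(\zeta)-Lt}\Big(\frac{\|f(\zeta)\|}{\delta(\zeta)-Lt}+\frac t2\Big).\tag{3.6}$$

*If $\zeta=\xi$ and (3.1) holds, then $\|v\|\le\nu t$.*

*Proof.* Write $f(x)=f(\zeta)+J(x-\zeta)-w$, where $\|w\|\le Lt^2/2$. Then (3.5) holds with

$$v=J_r^\dagger\big(w-f(\zeta)\big).\tag{3.7}$$

Since $\Pi_{f'(\zeta)}f(\zeta)=0$, (2.1) and Weyl's inequality give (3.6). For $\zeta=\xi$, the right side of (3.6) is at most

$$\frac{at}{(1-\theta)^2}+\frac{\theta t}{2(1-\theta)}\le\nu t.\qquad\square$$

**Theorem 3.1.** *Let $\xi\in Z$, and assume (2.3) and (3.1). Let*

$$\|x_0-\xi\|<\tfrac23\sqrt{1-a}\;R.$$

*Then the sequence (1.2) is well defined, stays in $\mathbf B$, and converges to a point $x_*\in Z\cap\mathbf B$. For all $k$,*

$$\|x_k-\xi\|\le\frac{3\|x_0-\xi\|}{2\sqrt{1-a}},\qquad \|x_k-x_*\|\le\frac{2\nu^k}{1-\nu}\|x_0-\xi\|.\tag{3.8}$$

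*Moreover, $a(x_*)\le\nu\le(1+a)/2$, and there is a constant $C$ such that, for all large $k$,*

$$\|x_{k+1}-x_*\|\le a(x_*)\|x_k-x_*\|+C\|x_k-x_*\|^2.\tag{3.9}$$

*In particular, the convergence is quadratic if $f(x_*)=0$. For $R=(1-a)\delta/(8L)$, the initial points fill the open ball of radius $(1-a)^{3/2}\delta/(12L)$ about $\xi$.*

*Proof.* Take $\xi=0$, and put

$$t=\|x_0\|,\qquad H=\frac{(1+\nu/2)\,t}{\sqrt{1-\nu^2}}.$$

Since $(1+\nu/2)^2\le\frac98(1+\nu)$ for $0\le\nu\le1$, and $1-\nu\ge(1-a)/2$, we have

$$t\le H\le\frac{3t}{2\sqrt{1-a}}<R.$$

We show by induction that $\|x_k\|\le H$. Suppose that this holds for $x_0,\dots,x_k$. For $j\le k$, write

$$s_j=s(x_j),\qquad P_j=P_{f'(x_j)},\qquad y_j=\|(I-P_j)x_j\|.$$

By Lemma 3.2,

$$x_{j+1}=(I-P_j)x_j+v_j,\qquad v_j\in\operatorname{im}P_j,\qquad \|v_j\|\le\nu\|x_j\|.\tag{3.10}$$

In particular $\|s_0\|=\|v_0-P_0x_0\|\le2t$, and Lemma 3.1 gives $\|s_j\|\le2\nu^jt$ for $j\le k$.

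For $j<k$, apply $I-P_{j+1}$ to (3.10). By Lemma 2.1 and (3.3),

$$y_{j+1}\le y_j+\|(I-P_{j+1})P_j\|\,\|v_j\|\le y_j+\frac{L\|s_j\|}{(1-2\theta)\delta}\,\nu R=y_j+\frac{\theta\nu}{1-2\theta}\|s_j\|.$$

Summing and using (3.2), we obtain

$$y_k\le t+\frac{2\theta\nu t}{(1-2\theta)(1-\nu)}\le\Big(1+\frac\nu2\Big)t=\sqrt{1-\nu^2}\,H.$$

The two terms in (3.10) are orthogonal, so

$$\|x_{k+1}\|^2=y_k^2+\|v_k\|^2\le(1-\nu^2)H^2+\nu^2H^2=H^2.$$

This completes the induction.

The bound $\|s_k\|\le2\nu^kt$ now holds for all $k$. Hence $x_k$ converges to a point $x_*$ with $\|x_*\|\le H$, and (3.8) follows. By continuity $s(x_*)=0$, and $a(x_*)\le\nu$ by Lemma 3.1.

It remains to prove (3.9). For $j>k$ we have $s_j=P_js_j$, $\|s_j\|\le\nu^{j-k}\|s_k\|$ and $\|x_j-x_k\|\le\|s_k\|/(1-\nu)$. Lemma 2.1 therefore gives

$$\|(I-P_k)(x_*-x_k)\|\le\sum_{j>k}\|(I-P_k)P_j\|\,\|s_j\|\le\frac{L\|s_k\|^2}{(1-2\theta)(1-\nu)^2\delta}.\tag{3.11}$$

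For large $k$, Lemma 3.2 applies with $\zeta=x_*$ and $x=x_k$. With $\varepsilon_k=\|x_k-x_*\|$, it gives

$$\|v\|\le a(x_*)\varepsilon_k+O(\varepsilon_k^2),\qquad \|s_k\|\le\varepsilon_k+\|v\|=O(\varepsilon_k).$$

Combining these bounds with (3.5) and (3.11) proves (3.9). □

We turn to the setting of [17]. Assume now that

$$\operatorname{rank}f'(x)\le r,\qquad x\in\mathbf B.\tag{3.12}$$

Under (2.2) and (3.1), the rank is exactly $r$ by (3.3). Thus $\delta=\sigma$, and (1.2) coincides with (1.1). Write

$$A=f'(\xi),\qquad P=P_A,\qquad Q=I-P,\qquad z(x)=A^\dagger f(x).$$

We measure progress on the image of $f$, a viewpoint also taken in [4]. The key observation is that each fiber of $f$ can be replaced by a point of it that is locally nearest to $\xi$. This is why a condition at $\xi$ alone is enough.

Replacing $f$ by $x\mapsto L\sigma^{-2}f(\xi+\sigma x/L)$, we may assume in the next two proofs that

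$$\xi=0,\qquad L=\sigma=1,\qquad \|f(0)\|=a,\qquad R=\theta.\tag{3.13}$$

Put

$$\omega=\frac{\theta}{1-\theta},\qquad \kappa=\frac{a+\frac32\theta^2}{1-\theta},\qquad \lambda=\kappa+4\omega.$$

From $\theta\le(1-a)/8$ and $\theta^2\le(1-a)/64$ we get

$$\kappa+6\omega\le1,\qquad \lambda\le\frac{2+a}{3}.\tag{3.14}$$

**Lemma 3.3.** *Let $\xi\in Z$, and assume (2.2), (3.1), (3.12) and (3.13). Let $x\in\mathbf B$, $J=f'(x)$ and $e=(I-\Pi_J)f(x)$. Then there is $\bar x\in\mathbf B$ with $f(\bar x)=f(x)$ and $(1-\theta)\|\bar x\|\le\|z(x)\|$. Moreover,*

$$\|A^\dagger e\|\le\kappa\|z(x)\|,\qquad \|s(x)\|\le\frac{2\|z(x)\|}{1-\theta}.\tag{3.15}$$

*Proof.* By the rank theorem for $C^1$ maps, each fiber of $f|_{\mathbf B}$ is a $C^1$ submanifold with tangent spaces $\ker f'$, and $\operatorname{im}f'$ is locally constant along it. The set

$$\{x':\ \|x'\|\le\|x\|,\ f(x')=f(x),\ \Pi_{f'(x')}=\Pi_J\}$$

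is compact and nonempty. Let $\bar x$ be an element of least norm, and put $\bar J=f'(\bar x)$ and $\bar t=\|\bar x\|$. Then $\bar x$ is a local minimizer of the norm on its fiber, so $\bar x\perp\ker\bar J$.

Since $\sigma_{r+1}(\bar J)=0$, Lemma 2.1 gives

$$\|QP_{\bar J}\|\le\bar t,\qquad \|\Pi_A(I-\Pi_{\bar J})\|\le\bar t.\tag{3.16}$$

The first of these bounds also holds with $x$ and $J$ in place of $\bar x$ and $\bar J$. It implies

$$\|P\bar x\|\ge\sqrt{1-\theta^2}\,\bar t\ge(1-\theta/2)\bar t.$$

By (2.2),

$$f(\bar x)=f(0)+A\bar x+w,\qquad \|w\|\le\bar t^{\,2}/2.\tag{3.17}$$

As $A^\dagger f(0)=0$, it follows that $\|z(x)\|=\|P\bar x+A^\dagger w\|\ge(1-\theta)\bar t$.

Because $\Pi_J=\Pi_{\bar J}$ and $(I-\Pi_{\bar J})\bar J=0$, we have

$$e=(I-\Pi_{\bar J})\big(f(0)+(A-\bar J)\bar x+w\big).$$

Hence $\|e\|\le a+\frac32\theta^2$, and (3.16) yields

$$\|A^\dagger e\|\le\bar t\,\|e\|\le\kappa\|z(x)\|.$$

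Finally, $A^\dagger J=P+A^\dagger(J-A)$ has $r$-th singular value at least $1-\theta$. It therefore has rank $r$ and the same kernel as $J$. Since $s(x)\perp\ker J$ and $Js(x)=e-f(x)$,

$$(1-\theta)\|s(x)\|\le\|A^\dagger Js(x)\|=\|A^\dagger e-z(x)\|\le2\|z(x)\|.\qquad\square$$

**Theorem 3.2.** *Let $\xi\in Z$, and assume (2.2), (3.1) and (3.12).*

(i) *The set $Z\cap\mathbf B$ equals $\{x\in\mathbf B:f(x)=f(\xi)\}$. It is a $C^1$ submanifold of dimension $m-r$, and it is the set of minimizers of $\|f\|$ on $\mathbf B$.*

(ii) *If*

$$\|P(x_0-\xi)\|+\|Q(x_0-\xi)\|<\tfrac78R,\tag{3.18}$$

*then the sequence (1.1) stays in $\mathbf B$ and converges to a point $x_*\in Z\cap\mathbf B$. With $\lambda\le(2+a)/3$ as above,*

$$\|A^\dagger f(x_{k+1})\|\le\lambda\|A^\dagger f(x_k)\|,\qquad \|x_k-x_*\|\le\frac{7\lambda^k}{1-a}\|A^\dagger f(x_0)\|.\tag{3.19}$$

*For $R=(1-a)\sigma/(8L)$, condition (3.18) holds on the ball of radius $(1-a)\sigma/(13L)$ about $\xi$.*

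*Proof.* Assume (3.13).

(i) If $x\in Z\cap\mathbf B$, then $e=f(x)$ in Lemma 3.3, so $z(x)=0$ because $\kappa<1$. If $z(x)=0$, then $\bar x=0$, so $f(x)=f(0)$. If $f(x)=f(0)$, then $z(x)=0$, so $s(x)=0$ by (3.15). These three properties are thus equivalent, and the rank theorem gives the manifold assertion.

For any $x\in\mathbf B$, (3.17) gives

$$\|f(x)\|^2=\|f(0)+(I-\Pi_A)w\|^2+\|\Pi_Af(x)\|^2\ge a^2-a\bar t^{\,2}+\|z(x)\|^2\ge a^2+\big((1-\theta)^2-a\big)\bar t^{\,2}.$$

Since $(1-\theta)^2>a$, the assertion on minimizers follows.

(ii) Put $W(x)=\|z(x)\|+\|Qx\|$. By (2.2), $\|z(x)-Px\|\le\|x\|^2/2$, and so

$$\|x\|-\tfrac12\|x\|^2\le W(x)\le\|Px\|+\|Qx\|+\tfrac12\|x\|^2,\qquad x\in\mathbf B.$$

By (3.18), $W(x_0)<\frac78\theta+\frac12\theta^2\le\theta-\frac12\theta^2$. Hence there is $H<\theta$ such that every $x\in\mathbf B$ with $W(x)\le W(x_0)$ satisfies $\|x\|\le H$.

Take such an $x$, write $s=s(x)$, and let $\mu\in[0,1]$ be such that $x+\mu s\in\mathbf B$. The values of $f'$ on $\mathbf B$ differ by at most $2\theta$, so

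$$f(x+\mu s)=(1-\mu)f(x)+\mu e+w',\qquad \|w'\|\le2\theta\mu\|s\|.$$

By (3.15) and $\|QP_{f'(x)}\|\le\theta$,

$$\|z(x+\mu s)\|\le(1-\mu+\mu\lambda)\|z(x)\|,\qquad \|Q(x+\mu s)\|\le\|Qx\|+2\mu\omega\|z(x)\|.$$

Since $\lambda+2\omega\le1$ by (3.14), we get $W(x+\mu s)\le W(x)$, and therefore $\|x+\mu s\|\le H$. The segment from $x$ to $x+s$ thus never meets the shell $H<\|\cdot\|<\theta$. It lies in $\mathbf B$, and we may take $\mu=1$.

By induction, $\|x_k\|\le H$ and $\|z(x_{k+1})\|\le\lambda\|z(x_k)\|$ for all $k$. By (3.15) the steps are summable, and their tails are at most

$$\frac{2\lambda^k\|z(x_0)\|}{(1-\theta)(1-\lambda)}\le\frac{7\lambda^k\|z(x_0)\|}{1-a}.$$

The limit satisfies $z(x_*)=0$, so it lies in $Z$. The last assertion follows from $7/(64\sqrt2)>1/13$. □

Under the additional Lipschitz hypothesis of [17], the distance estimate proved there also improves.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, let $x\in\mathbf B$ and let $\zeta\in Z\cap\mathbf B$ be a nearest point of $Z$ to $x$. Put $t=\|x-\zeta\|$ and $\beta=\|f'(\zeta)^\dagger\|$. Suppose that the radius Lipschitz condition with $\mathcal L$ average at $\zeta$ holds on the segment $[\zeta,x]$, and that $\vartheta=\beta\int_0^t\mathcal L(\mu)\,d\mu<1$. Then*

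$$d(N(x),Z)\le\vartheta t+\frac{\beta}{1-\vartheta}\Big(\int_0^t\mu\mathcal L(\mu)\,d\mu+\vartheta\|f(\zeta)\|\Big).\tag{3.20}$$

*Proof.* By Theorem 3.2(i), $x-\zeta\perp\ker f'(\zeta)$. With $J=f'(x)$, Lemma 2.1 bounds both $\|(I-P_J)P_{f'(\zeta)}\|$ and $\|\Pi_J(I-\Pi_{f'(\zeta)})\|$ by $\vartheta$. Also $\|J^\dagger\|\le\beta/(1-\vartheta)$. The identities (3.5) and (3.7) remain valid, now with $\|w\|\le\int_0^t\mu\mathcal L(\mu)\,d\mu$. This gives (3.20). □

**Remark 3.2.** The estimate (3.20) is the bound behind (3.26) and (3.27) of [17], with $c_r$ replaced by $1$ and with all terms containing the condition number or $f''$ deleted.

The radii can also be compared. Let $\mathcal L\equiv L$ and $K=\|A\|\|A^\dagger\|$, and let $\nu'<1$ and $R'$ be the contraction factor and the radius in [17, Theorem 3.1]. The definition of $\nu'$ gives

$$\nu'\ge c_ra+\big(\tfrac32+c_rK\big)LR'/\sigma.$$

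The initial points admitted there satisfy $Q(x_0-\xi)=0$ and

$$\|x_0-\xi\|<\min\Big\{1,\frac{1-\nu'}{2\nu'}\Big\}R'\le\frac{1-c_ra}{\frac92+3c_rK}\cdot\frac\sigma L.$$

For such points, Theorem 3.2 allows the distance $\frac7{64}(1-a)\sigma/L$, provided (2.2) and (3.12) hold with $R=(1-a)\sigma/(8L)$. This is larger in every rank-deficient case, where $c_r=(1+\sqrt5)/2$, and the ratio grows at least linearly with $K$.

## 4. Applications

We begin with a Kantorovich type criterion, which does not presuppose a stationary point.

**Corollary 4.1.** *Suppose that $f'(x_0)$ has a gap and that $a=a(x_0)<1$. Let $f'$ be $L$-Lipschitz on $\mathbf B(x_0,R)\subseteq U$, where $R=(1-a)\delta(x_0)/(8L)$. If*

$$\|f'(x_0)_r^\dagger f(x_0)\|<\frac{(1-a)^2\,\delta(x_0)}{16L},$$

*then (1.2) converges to a point $x_*\in Z$, and*

$$\|x_k-x_*\|\le\frac{2}{1-a}\Big(\frac{1+a}2\Big)^k\|x_1-x_0\|.$$

*Proof.* Apply Lemma 3.1 with $\xi=x_0$. By induction, $\|s(x_k)\|\le\nu^k\|s(x_0)\|$ and all iterates remain within distance $\|s(x_0)\|/(1-\nu)<R$ of $x_0$. The conclusion follows from $\nu\le(1+a)/2$ and the continuity of $s$. □

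Remark 2.1 gives the following form of the main results for Wang's conditions.

**Corollary 4.2.** *Let $\xi\in Z$ satisfy $\mathcal L(0+)\|f(\xi)\|<\sigma\delta$.*

(i) *If Definition 2.1(iii) holds near $\xi$, then Theorem 3.1 applies for all small $R$, with $L=\mathcal L(R)$.*

(ii) *If Definition 2.1(i) holds and $\operatorname{rank}f'\le r$ near $\xi$, then Theorem 3.2 applies for all small $R$, with $L=R^{-1}\int_0^R\mathcal L(\mu)\,d\mu$.*

*In both cases, $R$ is admissible as soon as the hypotheses hold on $\mathbf B(\xi,R)$ and (3.1) is satisfied.*

Finally, let $f$ be analytic and not affine near $\xi\in Z$, and put

$$\gamma=\sup_{k\ge2}\Big(\frac{\|f^{(k)}(\xi)\|}{k!\,\delta}\Big)^{1/(k-1)},\qquad \alpha=\frac{\gamma\|f(\xi)\|}{\sigma}.$$

When $\operatorname{rank}f'(\xi)=r$, these are the invariants used in [5].

**Corollary 4.3.** *Suppose that $\alpha<1/2$ and that $f$ is analytic on $\mathbf B(\xi,R)$, where $R=(1-2\alpha)/(19\gamma)$. Then (1.2) converges to a point of $Z$ whenever*

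$$\|x_0-\xi\|<\frac{(1-2\alpha)^{3/2}}{32\gamma}.$$

*If in addition $\operatorname{rank}f'\le r$ on $\mathbf B(\xi,R)$, then (1.1) converges to a least squares solution whenever $\|x_0-\xi\|<(1-2\alpha)/(32\gamma)$.*

*Proof.* Put $u=\gamma R$. The Taylor series of $f''$ gives (2.3) with $L=2\gamma\delta/(1-u)^3$. Condition (3.1) becomes $16u+2\alpha\le(1-u)^3$, which holds because $19u=1-2\alpha$. Furthermore, $1-a\ge8\theta\ge16u$. Theorems 3.1 and 3.2 now apply, and both $8/(57\sqrt{19})$ and $7/(152\sqrt2)$ exceed $1/32$. □

## 5. Sharpness

The first example concerns the threshold and the rate.

**Example 5.1.** Let $\sigma\ge\delta>0$, $L>0$ and $a>0$ be arbitrary. Take $r=1$ and

$$f(p,q)=\Big(\sigma p+Lpq,\ \ \frac{a\sigma\delta}{L}+(\sigma-\delta)q+\frac L2(p^2-q^2)\Big).$$

Then $f'$ is $L$-Lipschitz, $0\in Z$ and $a(0)=a$. The matrix $f'(p,q)$ is symmetric, with leading eigenvector $(1,Lp/\delta)+O(p^2+q^2)$. Hence $N$ is analytic near $0$, and

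$$N(p,q)=(-ap,\,q)+O(p^2+q^2).$$

If $a>1$, the origin is unstable: some neighborhood of it is left by orbits starting arbitrarily close to it. Thus Theorem 3.1 has no extension to $a>1$. Since $\alpha=a/2$ here, the same instability occurs for every $\alpha>1/2$. If $a<1$, the orbits on the stable manifold converge to $0$ with ratio tending to $a$, so the coefficient in (3.9) is attained.

In the constant rank case, the map $f(x)=(x,\,a+x^2/2)$ has $N'(0)=-a$ and shows that the threshold is again sharp.

To discuss the radius, let $\rho_*(a)$ be the supremum of the numbers $\rho$ with the following property. For all $m,n,r$, all $f:\mathbb X\to\mathbb Y$ with $L$-Lipschitz derivative, and all $\xi\in Z$ with $a(\xi)\le a$, the sequence (1.2) is defined and convergent for every $x_0\in\mathbf B(\xi,\rho\,\delta(\xi)/L)$.

**Theorem 5.1.** *For $0\le a<1$,*

$$\frac1{12}(1-a)^{3/2}\le\rho_*(a)\le16(1-a)^{3/2}.$$

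*For $a\ge7/8$, the constant $16$ can be replaced by $7$.*

*Proof.* The lower bound is Theorem 3.1. The classical example $f(x)=x-x|x|/2$ has the Newton cycle $\pm2/3$ (cf. [13, 15]). Hence $\rho_*(a)\le2/3$, which gives the upper bound for $a<7/8$.

Now let

$$g=1-a\le\tfrac18,\qquad \varepsilon=4g^2,\qquad \eta=\varepsilon\sqrt{3/g}=4\sqrt3\,g^{3/2}.$$

We construct a map for which (1.2) fails to converge from almost every point of a plane at distance $\eta$ from $\xi$.

*Step 1: an auxiliary function.* We use the following extension theorem [1, Theorem 2.4]. Let $E\subseteq\mathbb R^2$, $\psi:E\to\mathbb R$, $G:E\to\mathbb R^2$ and $M>0$ satisfy

$$\psi(v)-\psi(v')-\langle G(v'),v-v'\rangle\ge\frac{\|G(v)-G(v')\|^2}{2M},\qquad v,v'\in E.$$

Then $\psi$ extends to a convex function on $\mathbb R^2$ whose gradient is $M$-Lipschitz and equals $G$ on $E$.

Take $M=3/2$ and $E=\{0\}\cup\{(p,\eta):p\in\mathbb R\}$, with $\psi(0)=0$, $G(0)=0$ and

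$$\psi(p,\eta)=\tfrac12\eta^2-\varepsilon p+\tfrac12gp^2,\qquad G(p,\eta)=(gp-\varepsilon,\ \eta).$$

For two points of the line, the required inequality is $g/2\ge g^2/3$. For the two remaining cases, we use $\eta^2/6=\varepsilon^2/(2g)$ and find, with $v=(p,\eta)$,

$$\psi(v)-\tfrac13\|G(v)\|^2=\Big(\frac1{2g}-\frac13\Big)(gp-\varepsilon)^2\ge0,$$

$$\langle G(v),v\rangle-\psi(v)-\tfrac13\|G(v)\|^2=\frac{g^2p^2+\varepsilon^2}{2g}-\frac{(gp-\varepsilon)^2}{3}\ge0.$$

Extend $\psi$ and put $\varphi(p,y)=\psi(p,y)-(p^2+y^2)/2$. Then $\varphi(0)=0$, $\nabla\varphi(0)=0$, and

$$\varphi(p,\eta)=-\varepsilon p-\tfrac12ap^2,\qquad \partial_y\varphi(p,\eta)=0.\tag{5.1}$$

*Step 2: the map.* Let $r=2$ and

$$f(p,q,y)=\Big(p,\ \ q-\tfrac12pq,\ \ a+\tfrac12q^2+\varphi(p,y)\Big).$$

We claim that $f'$ is $1$-Lipschitz. By mollification, it suffices to consider smooth $\varphi$ with $-I\preceq\varphi''\preceq\frac12I$. For a direction $h=(h_p,h_q,h_y)$, put $S=h_q^2$ and $T=h_p^2+h_y^2$. Then

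$$\|f''(h,h)\|^2\le ST+\max\{(S+T/2)^2,(S-T)^2\}\le(S+T)^2=\|h\|^4.$$

For each unit vector $c$, the symmetric Hessian of $\langle c,f\rangle$ therefore has norm at most $1$, which proves the claim.

Since $f'(0)=\operatorname{diag}(1,1,0)$ and $f(0)=(0,0,a)$, we have $0\in Z$, $\sigma=\delta=L=1$ and $a(0)=a$.

By (5.1), the third column of $f'$ vanishes on the plane $y=\eta$. On this plane $f$ equals

$$F(p,q)=(p,\ uq,\ w),\qquad u=1-\tfrac12p,\qquad w=a-\varepsilon p-\tfrac12ap^2+\tfrac12q^2.$$

The matrix $F'$ has rank $2$ except at $(2,0)$. Thus (1.2) preserves the plane and acts on it as the analytic map

$$\widetilde N=\mathrm{id}-(F'^*F')^{-1}F'^*F\qquad\text{on }\mathbb R^2\setminus\{(2,0)\}.$$

*Step 3: the equation $F'^*F=0$ has exactly one solution.* It reads

$$p-\tfrac12uq^2-w(ap+\varepsilon)=0,\qquad q(u^2+w)=0.\tag{5.2}$$

Suppose that $q\ne0$. Then $w=-u^2$, and hence

$$p+u^2(ap+\varepsilon)=\tfrac12uq^2,\qquad \tfrac12q^2=\tfrac12ap^2+\varepsilon p-a-u^2.$$

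Since $a\ge7/8$ and $\varepsilon\le1/16$, the second equation forces $|p|>1$. The first equation is then impossible in each case:

- If $p<-1$, its left side is negative and its right side is positive.
- If $p\ge2$, its left side is positive and its right side is nonpositive.
- If $1<p<2$, then $0<u<1/2$ and $q^2/2<a+2\varepsilon\le9/8$. The right side is less than $1$, while the left side exceeds $1$.

Thus $q=0$, and (5.2) reduces to

$$\Gamma(p):=(1-a^2+\varepsilon^2)p-a\varepsilon+\tfrac32a\varepsilon p^2+\tfrac12a^2p^3=0.$$

We have $\Gamma'(p)=1-a^2-\frac12\varepsilon^2+\frac32(ap+\varepsilon)^2>0$, and

$$\Gamma(2g)>2g^3>0,\qquad \Gamma(\tfrac32g)\le-g^2(1-5g-14g^2-24g^3)<0.$$

So the only solution is $(p_*,0)$, with $\frac32g<p_*<2g$.

*Step 4: almost no orbit converges.* At $(p_*,0)$,

$$w-u^2\ge-g+p_*\big(1-\varepsilon-\tfrac34p_*\big)\ge-g+\tfrac32g\cdot\tfrac34>0,$$

and differentiation gives

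$$\widetilde N'(p_*,0)=\operatorname{diag}\Big(\frac{aw}{1+(ap_*+\varepsilon)^2},\ -\frac{w}{u^2}\Big).$$

The second entry is less than $-1$, and the second component of $\widetilde N$ vanishes for $q=0$. Hence $\widetilde N$ strictly increases $|q|$ at all points near $(p_*,0)$ with $q\neq0$.

The analytic function $\det\widetilde N'$ is not identically zero on its connected domain. Therefore $\widetilde N$ is a local diffeomorphism off a null set, and preimages of null sets are null. It follows that, for almost every $(p_0,q_0)$, the orbit is defined and $q_k\ne0$ for all $k$.

If such an orbit converged, then

$$F'^*F=-F'^*F'\,(\widetilde N-\mathrm{id})$$

would tend to zero along it, so the limit would be $(p_*,0)$. But then $|q_{k+1}|>|q_k|>0$ for all large $k$, contradicting $q_k\to0$.

There are thus nonconvergent initial points arbitrarily close to $(0,0,\eta)$, and $\rho_*(a)\le\eta<7g^{3/2}$. □

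Together with Theorem 3.2, this shows what constant rank contributes near the threshold: it lowers the exponent from $3/2$ to $1$. Under the hypotheses of that theorem, the exponent cannot be lowered further.

**Example 5.2.** Let $g=1-a\in(0,1/32)$ and $t=4g$. Let $\chi=(\chi_1,\chi_2)$ be a continuous map from $[0,\infty)$ into the closed unit disc with $\chi(t)=(0,1)$. Define $f:\mathbb R\to\mathbb R^2$ by

$$f(0)=(0,a),\qquad f'(x)=\big(1+|x|\chi_1(|x|),\ x\chi_2(|x|)\big).$$

Then $0\in Z$, and (2.2) and (3.12) hold with $r=\sigma=L=1$. The map $N$ is odd, and $N(t)=-t$ exactly when

$$\int_0^tx\big(\chi_1(x)+t\chi_2(x)\big)\,dx=gt+2t^3.$$

The right side lies in $(0,t^2/2)$. The left side is affine in $\chi$ and takes values arbitrarily close to both $0$ and $t^2/2$, so equality holds for some admissible $\chi$. For this choice, (1.1) has a cycle at distance $4(1-a)$ from the solution.

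**Remark 5.1.** The numerical constants in Theorems 3.1 and 3.2 are not claimed to be optimal. We also do not know whether the exponent $1$ remains optimal for constant rank derivatives when (2.2) is strengthened to (2.3).
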